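# Approximation Schemes for Min-Sum k-Clustering with Few Outliers in Every Metric, for Most Scales of k

Claude

*Autonomous unpublished manuscript*

## Abstract

In Min-Sum $k$-Clustering ($k$-MSC), $n$ points of a metric space must be divided into $k$ clusters so as to minimize the total distance between points that share a cluster.

The problem is APX-hard. With $k$ part of the input, Naderi, Rezapour and Salavatipour [ESA 2023] gave quasi-polynomial time approximation schemes for structured metrics, such as those of bounded treewidth or doubling dimension.

We obtain schemes for all metrics by allowing a few outliers and excluding a few scales of $k$. Divide the values of $k$ into the roughly $\log n$ ranges $[2^j,2^{j+1})$, and fix $\epsilon>0$. For every metric and every $k$ outside $O(\log n\cdot\log\log\log n/\log\log n)$ ranges, which depend on the metric, a randomized quasi-polynomial time algorithm finds $k$ clusters that contain all but $\epsilon n$ points and cost at most the optimum. For metrics of aspect ratio at most $\Delta\ge2$, we get a $(1+\epsilon)$-approximation with no outliers for every $k$ outside $O(\log\Delta)$ ranges. Both algorithms run in polynomial time on $\ell_1$ and $\ell_2$ metrics of any dimension. Unless NP has randomized subexponential time algorithms, for general metrics and small $\epsilon$ the first bound on the number of ranges is optimal up to the factor $\log\log\log n$, and the outliers cannot be avoided.

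## 1 Introduction

Approximation schemes for clustering usually need one of two assumptions: that there are few clusters, or that the metric has a simple structure. Without these, the standard objectives are APX-hard. A hardness proof, however, chooses the metric and the number of clusters together. In applications the data come first, and one tries several orders of magnitude for $k$. We ask for how many of these orders of magnitude a single data set can be hard.

We study this question for pair-wise clustering. Let $(V,d)$ be a metric on $n$ distinct points. The cost of a cluster $C\subseteq V$ is $D(C)=\sum_{\{u,v\}\subseteq C}d(u,v)$. The **Min-Sum $k$-Clustering** problem ($k$-MSC) asks for a partition of $V$ into at most $k$ clusters of minimum total cost.

More generally, a **$(k,N)$-clustering** is a family of at most $k$ disjoint clusters that together contain at least $N$ points. The remaining points are *outliers*. We write $OPT(k,N)$ for the least cost of a $(k,N)$-clustering, so the optimum of $k$-MSC is $OPT(k,n)$.

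### Related Works

Guttmann-Beck and Hassin [14] related $k$-MSC to the center-based balanced $k$-median problem at the loss of a factor 2. For general metrics, Bartal, Charikar and Raz [4] gave a polylogarithmic approximation, and a constant-factor approximation that uses $O(k)$ clusters. The best published ratio with $k$ clusters is $O(\log n)$, by Behsaz et al. [5]. Cohen-Addad, Karthik and Lee [8] proved a hardness factor of 1.415. Banerjee, Ostrovsky and Rabani [3] find, for every $k$ and $N$, a $(k,(1-\epsilon)N)$-clustering of cost $\mathrm{poly}(1/\epsilon)\cdot OPT(k,N)$.

For fixed $k$, Fernandez de la Vega et al. [12] gave an approximation scheme, and Karthik et al. [16] recently gave a fixed-parameter one. The work closest to ours is that of Naderi, Rezapour and Salavatipour [18]. They represent each cluster by a few *hubs*, and obtain quasi-polynomial time approximation schemes (QPTASs) for arbitrary $k$ in metrics of bounded treewidth, doubling dimension or highway dimension, and in minor-free metrics. Dallal and Krauthgamer [9] give dimension reduction and coresets for the problem.

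### Our Results and Techniques

A **range** is the set of integers $k\le n$ in an interval $[2^j,2^{j+1})$. There are $\lfloor\log n\rfloor+1$ ranges. The exceptional ranges below depend only on the metric and on $\epsilon$. All algorithms are randomized and succeed with high probability.

▶ **Theorem 1.** *For every $\epsilon>0$ there is an $n^{O_\epsilon(\log n)}$ time algorithm with the following guarantee. Every $n$-point metric has a set of*
$$O_\epsilon\Big(\frac{\log n\cdot\log\log\log n}{\log\log n}\Big)$$
*ranges such that, for every $k$ outside them and every $N\le n$, the algorithm finds a $(k,N-\epsilon n)$-clustering of cost at most $OPT(k,N)$.*

For $N=\Omega(n)$, this replaces the ratio $\mathrm{poly}(1/\epsilon)$ of [3] by 1, in quasi-polynomial time, on all but a vanishing fraction of the ranges.

Outliers are unnecessary when the aspect ratio (the largest distance divided by the smallest) is small.

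▶ **Theorem 2.** *For every $\epsilon>0$ there is an $n^{O_\epsilon(\log n)}$ time algorithm that, on every metric of aspect ratio at most $\Delta\ge 2$, finds a $(1+\epsilon)$-approximate solution to $k$-MSC for every $k$ outside $O_\epsilon(\log\Delta)$ ranges.*

This covers almost all ranges for, e.g., unweighted graphs of diameter $n^{o(1)}$ and subsets of Hamming cubes of dimension $n^{o(1)}$.

A metric has *negative type* if $\sum_{u,v}a_ua_vd(u,v)\le0$ whenever $\sum_va_v=0$. Examples are $\ell_1$ and $\ell_2$ in any dimension.

▶ **Theorem 3.** *For metrics of negative type, Theorems 1 and 2 hold with running time $n^{O_\epsilon(1)}$. For general metrics they hold with running time $n^{O_\epsilon(1)}$ if the cost bounds are doubled.*

Both concessions in Theorem 1 are necessary.

▶ **Theorem 4.** *There is $\epsilon_0>0$ such that the following holds for randomized quasi-polynomial time algorithms.*

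1. *Suppose one finds, on every metric and for every $k$ outside $o(\log n/\log\log n)$ ranges, a $(k,(1-\epsilon_0)n)$-clustering of cost at most $(1+\epsilon_0)OPT(k,n)$. Then $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{n^\delta})$ for every $\delta>0$.*
2. *Suppose one finds, on every metric and for every $k$ outside $o(\log n)$ ranges, a $(1+\epsilon_0)$-approximate solution with no outliers. Then NP has randomized quasi-polynomial time algorithms.*

The proof of Theorem 1 carries over to center-based objectives.

▶ **Theorem 5.** *Theorem 1 holds, with polynomial running time for fixed $\epsilon$, for $k$-median and $k$-means with a given set of candidate centers, and for Euclidean $k$-means in any dimension.*

These results do not improve the worst-case ratio of $k$-MSC. Nor do they subsume [18], whose schemes handle every $k$ without outliers on their classes. We count values of $k$ on a logarithmic scale, and a particular $k$ of interest may be exceptional.

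The proof combines two algorithms. The first (Section 2) works when $k\cdot OPT(k,N)$ is almost as large as it is for a much smaller number of clusters. It finds a fractional clustering with that smaller number, and samples $k$ clusters from it with almost no loss. The second (Section 3) works when most balls grow slowly near the average intra-cluster distance of the optimum. The metric then breaks into pieces with $O(\sqrt{\log n})$ hubs each, which can be solved by enumeration.

A ball has at most $n$ points, so fast growth occurs at only a few distance scales. At each of these scales the first algorithm fails on only $O_\epsilon(1)$ ranges, because repeated failures push the average intra-cluster distance down to another scale.

Several ingredients are known. We use hubs in the spirit of [18], exhaustive sampling [1, 15], the weighted sampling of [6], ball growing [2], and telescoping of volume ratios as in [10]. Quasi-polynomial search for dense subsets appears in [11], and LP rounding with extra clusters in [17]. Distinguishing cases by whether the optimum changes with $k$ is also familiar; see [7].

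## 2 The k-MSC Problem in Metrics of Small Aspect Ratio

For vectors $z,z'\in\mathbb R^V$, write
$$d(u,z)=\sum_vz_vd(u,v),\qquad d(z,z')=\sum_uz_ud(u,z'),\qquad D(z)=\tfrac12d(z,z).$$
We identify a set with its indicator vector. Irrational distances are computed to polynomially many bits.

We assume that $1/\epsilon\ge10$ is an integer. We also assume that $n$ is large in terms of $\epsilon$, since otherwise every range can be declared exceptional. It suffices to prove the theorems with errors $O(\epsilon)$.

We treat three settings together. Each has a loss factor $\alpha$ and a time bound, and "efficiently" means within that bound.

- **(a)** General metrics, $\alpha=1$, time $n^{O_\epsilon(\log n)}$.
- **(b)** Metrics of negative type, $\alpha=1$, time $n^{O_\epsilon(1)}$.
- **(c)** General metrics, $\alpha=2$, time $n^{O_\epsilon(1)}$.

A **sketch** is a pair $(Z,U)$, where $Z\subseteq[0,1]^V$ is a polytope given by $O(n)$ inequalities and $U$ is an affine function with $D(z)\le U(z)$ for all $z\in Z$. A few hubs determine a good sketch for any cluster.

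▶ **Lemma 6.** *We can efficiently list a family of sketches such that every nonempty $S\subseteq V$ has a sketch with $S\in Z$ and $U(S)\le\alpha(1+\epsilon)D(S)$.*

**Proof.** *Setting (c).* For each hub $p\in V$ and size $s\le n$, take $Z=\{z\in[0,1]^V:\sum_vz_v=s\}$ and $U(z)=s\,d(p,z)$. This is a sketch by the triangle inequality. For $s=|S|$, the average of $U(S)$ over $p\in S$ is $2D(S)$.

*Setting (b).* Let $j=1/\epsilon$. For each size $s$ and hubs $p_1,\dots,p_j$, let $e$ be the vector that puts weight $s/j$ on each hub, with multiplicity. Take the same $Z$, and $U(z)=d(z,e)-D(e)$. Negative type gives $D(z-e)\le0$, which says that $D(z)\le U(z)$. For $s=|S|$ and independent uniform hubs in $S$,
$$\mathbb E\,U(S)=2D(S)-(1-1/j)D(S)=(1+\epsilon)D(S).$$

*Setting (a).* Let $\gamma=\epsilon/10$ and $j=\lceil18\gamma^{-2}\ln(4n)\rceil$. Enumerate all functions $F(u)=\sum_{i\le j}w_id(u,p_i)$, where $p_i\in V$ and $w_i\in[0,4n]$ is a multiple of $1/j^2$. Take
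$$Z=\{z\in[0,1]^V: d(u,z)\le F(u)\text{ for all }u\},\qquad U(z)=\tfrac12\sum_uz_uF(u).$$
These are sketches. It remains to find, for a given $S$, a function with $d(u,S)\le F(u)\le(1+\epsilon)d(u,S)$ for all $u$. This is trivial if $|S|=1$.

Otherwise let $p\in V$ minimize $m=d(p,S)$. Draw the hubs independently from $S$ with probabilities
$$q_x=\frac1{2|S|}+\frac{d(p,x)}{2m}.$$
For each $u$ we have $|S|d(u,p)\le d(u,S)+m\le2d(u,S)$, and therefore
$$d(u,x)/q_x\le2|S|d(u,p)+2m\le6d(u,S).$$
The mean of $d(u,p_i)/q_{p_i}$ is $d(u,S)$. By Hoeffding's inequality and a union bound, some outcome has $\frac1j\sum_id(u,p_i)/q_{p_i}\in(1\pm\gamma)d(u,S)$ for all $u$. Let $w_i$ be $(1+2\gamma)/(jq_{p_i})$ rounded up to a multiple of $1/j^2$. The rounding costs a factor of at most $1+\gamma$, so $F$ is as required. ◀

### 2.1 QPTAS for Steady Values of k

▶ **Lemma 7.** *Let $k'\le k\le n$, $\beta=k/k'$ and $N\le n$. We can efficiently sample $k$ disjoint clusters, containing a random number $N'$ of points, such that:*

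1. *the expected cost is at most $\alpha(1+\epsilon)OPT(k',N)/\beta$;*
2. *$\mathbb E\max\{N-N',0\}\le2n/\sqrt\beta$;*
3. *if $N=n$, each point is missed with probability at most $1/\sqrt\beta$.*

**Proof.** For each sketch $(Z_t,U_t)$ from Lemma 6, choose $y_t\ge0$ and $z^t\in Z_t$ so as to minimize $\sum_ty_tU_t(z^t)$ subject to
$$\sum_ty_t\le k',\qquad \mu_v:=\sum_ty_tz^t_v\le1\ \ (v\in V),\qquad\sum_v\mu_v\ge N.$$
This is a linear program in the variables $y_t$ and $y_tz^t$. By Lemma 6 and the convexity of each $Z_t$, its value is at most $\alpha(1+\epsilon)OPT(k',N)$.

Draw $k$ independent vectors $\zeta^1,\dots,\zeta^k$. Each equals $z^t$ with probability $y_t/k'$, and is zero with the remaining probability. Put $Y_v=\sum_i\zeta^i_v/\beta$. Given these vectors, each point $v$ independently joins cluster $i$ with probability $\zeta^i_v/(\beta\max\{1,Y_v\})$, and is missed with the remaining probability. The expected cost is at most
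$$\sum_i\frac{\mathbb E\,D(\zeta^i)}{\beta^2}=\frac1\beta\sum_ty_tD(z^t),$$
which proves the first claim.

The variable $Y_v$ has mean $\mu_v$ and variance at most $1/\beta$. Given the vectors, $v$ is covered with probability $\min\{1,Y_v\}\ge\mu_v-|Y_v-\mu_v|$. If $N=n$ then every $\mu_v$ is 1, and the third claim follows.

Given the vectors, $N'$ has mean at least $N-\sum_v|Y_v-\mu_v|$ and variance at most $n$. So the expectation in the second claim is at most $n/\sqrt\beta+\sqrt n\le2n/\sqrt\beta$. ◀

We use the following result of [4]: for an absolute integer constant $c$, a polynomial time algorithm partitions $V$ into at most $ck$ clusters of total cost at most $c\cdot OPT(k,n)$. Set $\Lambda=64c^4/\epsilon^4$.

▶ **Definition 8.** *Let $\psi_N(k)=k\cdot OPT(k,N)$. A value $k\ge\Lambda$ is **steady** for $N$ if $\psi_N(\lfloor k/\Lambda\rfloor)\le(1+\epsilon)^2\psi_N(k)$, and **steep** for $N$ otherwise.*

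▶ **Lemma 9.** *For $a>0$ and $A\ge2$, the values $k$ that are steep for $N$ and have $\psi_N(k)\in[a,Aa]$ lie in $O_\epsilon(\log A)$ ranges.*

**Proof.** Splitting every cluster into $q$ parts at random shows that $OPT(qk,N)\le OPT(k,N)/q$. Taking $q=\lfloor\ell/k\rfloor$ gives
$$\psi_N(\ell)\le(1+\epsilon)\psi_N(k)\qquad\text{whenever }\ell\ge k/\epsilon.\tag{1}$$
Let $k_1$ be the least of the values in question, and let $k_{i+1}$ be the least one that is at least $\Lambda^2k_i$. By steepness and (1),
$$(1+\epsilon)^2\psi_N(k_{i+1})<\psi_N(\lfloor k_{i+1}/\Lambda\rfloor)\le(1+\epsilon)\psi_N(k_i).$$
So the sequence has at most $1+\log_{1+\epsilon}A$ terms. Every value in question lies in some interval $[k_i,\Lambda^2k_i)$, and each such interval meets $O(\log\Lambda)$ ranges. ◀

▶ **Lemma 10.** *If $k$ is steady for $N$, we can efficiently find a $(k,N-\epsilon n)$-clustering of cost at most $\alpha(1+6\epsilon)OPT(k,N)$.*

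**Proof.** Apply Lemma 7 with $k'=\lfloor k/\Lambda\rfloor$. The expected cost is at most $\alpha(1+\epsilon)^3OPT(k,N)$. By Markov's inequality, the cost is at most $\alpha(1+\epsilon)^4OPT(k,N)$ with probability at least $\epsilon/2$, while $N'<N-\epsilon n$ with probability at most $\epsilon/4$. So a run succeeds with probability at least $\epsilon/4$, and we repeat it $4n/\epsilon$ times. ◀

**Proof of Theorem 2.** Scale the distances to lie in $[1,\Delta]$. For $k\le n/2$, every partition into $k$ clusters has at least $n^2/(4k)$ pairs inside clusters. Random splitting gives $\psi_n(k)\le D(V)$. Hence $\psi_n(k)\in[n^2/4,\Delta n^2/2]$. By Lemma 9, every $k$ outside $O_\epsilon(\log\Delta)$ ranges is steady for $n$.

For such a $k$, put $k'=\lfloor k/\Lambda\rfloor$. Apply Lemma 7 with $N=n$ and $k-\lfloor\epsilon k\rfloor$ clusters. The expected cost is at most $(\alpha+O(\epsilon))\psi_n(k')/k$. Since $\beta\ge\Lambda/2$, each point is missed with probability at most $\epsilon^2/(4c^2)$.

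Independently, run the algorithm of [4] with parameter $k'$. Split each of its clusters at random into $q=\lfloor\epsilon k/(ck')\rfloor\ge\epsilon k/(2ck')$ parts, and keep only the missed points. This puts the missed points in at most $\lfloor\epsilon k\rfloor$ clusters, of expected cost at most
$$\frac{\epsilon^2}{4c^2}\cdot\frac{c\cdot OPT(k',n)}q\le\frac{\epsilon\,\psi_n(k')}{2k}.$$
By steadiness, the resulting partition has expected cost at most $(\alpha+O(\epsilon))OPT(k,n)$. Return the best of $4n/\epsilon$ runs. ◀

## 3 The k-MSC Problem in General Metrics

In a general metric, $\psi_N$ can pass through many orders of magnitude, and Lemma 9 alone gives no useful bound. We now handle all but a few of these orders of magnitude by a different algorithm.

Let $B(v,r)$ be the closed ball of radius $r$ around $v$. Put
$$K=\lceil\sqrt{\log n}\,\rceil,\qquad L=\lceil2\epsilon^{-1}\ln(K+1)\rceil,$$
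so that $(1+\epsilon)^L>K+1$. A **scale** is a number $\tau=2^i$ with $i\in\mathbb Z$. It determines three radii:
$$\rho=\epsilon^2\tau,\qquad T=8\tau/\epsilon^2,\qquad R=(2L+2)T.$$

▶ **Definition 11.** *A point $v$ is **regular** at $\tau$ if $|B(v,R)|\le K|B(v,\rho)|$. The scale $\tau$ is **tame** if all but at most $\epsilon n$ points are regular at it, and **wild** otherwise.*

▶ **Lemma 12.** *Every $n$-point metric has $O_\epsilon(\log n\cdot\log\log\log n/\log\log n)$ wild scales.*

**Proof.** Let $w=\lceil\log_2(R/\rho)\rceil=O_\epsilon(\log\log\log n)$. For a fixed $v$, the function $f(i)=\ln|B(v,\epsilon^22^i)|$ is nondecreasing and takes values in $[0,\ln n]$. Hence
$$\sum_{i\in\mathbb Z}\big(f(i+w)-f(i)\big)\le w\ln n.$$
Each scale at which $v$ is not regular contributes more than $\ln K$ to this sum. Summing over $v$ shows that there are at most $w\ln n/(\epsilon\ln K)$ wild scales. ◀

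▶ **Lemma 13.** *Let $W$ be a set of points that are regular at $\tau$. In polynomial time we can discard at most $2\epsilon n$ points of $W$ and divide the rest into parts such that:*

1. *points in different parts are more than $T$ apart;*
2. *each part has at most $K\max_{v\in W}|B(v,\rho)|$ points;*
3. *each part is divided into at most $K$ cells of diameter at most $4\rho$.*

**Proof.** While $W$ is nonempty, pick $v\in W$. Let $a=|B(v,\rho)|$, counted in all of $V$, and let $n_j=|W\cap B(v,jT)|$. Some $j\in\{0,\dots,L-1\}$ satisfies
$$n_{j+1}+a\le(1+\epsilon)(n_j+a).$$
Otherwise $n_L+a>(K+1)a$, contrary to regularity. Make $W\cap B(v,jT)$ a part and discard the other points of $W\cap B(v,(j+1)T)$. Remove all these points from $W$.

The first two properties follow. A step discards at most $\epsilon(n_j+a)$ points. The chosen points $v$ are more than $T\ge2\rho$ apart, so the numbers $a$ sum to at most $n$. The sizes of the parts also sum to at most $n$. Thus at most $2\epsilon n$ points are discarded.

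In each part, take a maximal set of hubs at pairwise distance more than $2\rho$. Assign every point of the part to a hub within distance $2\rho$; this defines the cells. Let $u$ be the hub with the smallest $|B(u,\rho)|$. The balls of radius $\rho$ around the hubs are disjoint, and they lie in $B(u,R)$ because the part has diameter at most $2LT$. Since $u$ is regular, there are at most $K$ hubs. ◀

### 3.1 Approximation Scheme at a Tame Scale

▶ **Lemma 14.** *Suppose $\tau n^2\le\psi_N(k)<2\tau n^2$ for a tame scale $\tau$. In time $n^{O_\epsilon(1)}$ we can find a $(k,N-11\epsilon n)$-clustering of cost at most $(1+6\epsilon)OPT(k,N)$.*

The rest of this subsection proves the lemma. Write $X=OPT(k,N)$, $s=n/k$ and $b=\lceil s/\epsilon\rceil$, so that
$$\tau sn\le X<2\tau sn.\tag{2}$$
Disjoint clusters of size at most $b$ contain at most $n(b-1)/2\le sn/(2\epsilon)$ pairs in total.

The value $X$ is within a factor $n^2$ of some distance in the metric, so there are polynomially many candidates for $\tau$. We try them all and keep the cheapest output that covers enough points. The running time bound below holds for every candidate.

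**Preprocessing.** Call $v$ *dense* if $|B(v,\rho)|\ge s/\epsilon$. Take a maximal set of dense points at pairwise distance more than $2\rho$. Their balls are disjoint, so there are at most $\epsilon k$ of them. Assign each dense point to one of them within distance $2\rho$, and cut each resulting group into as few clusters of size at most $b$ as possible. This puts all dense points in at most $2\epsilon k$ clusters, of total cost at most $4\rho\cdot sn/(2\epsilon)\le2\epsilon X$.

Apply Lemma 13 to the regular points that are not dense. Each part has fewer than $Ks/\epsilon$ points. Let $g=\lceil\epsilon s/K\rceil$, and choose in each cell $Q$ any $\lfloor|Q|/g\rfloor$ disjoint **bundles** of $g$ points. Each part has at most $K^2/\epsilon^2=O_\epsilon(\log n)$ bundles.

**Dynamic Program.** A *bundle solution* is a family of disjoint clusters, each of which is a union of bundles from one part. For a set $\mathcal S$ of bundles in one part, let $A[\mathcal S,j]$ be the least cost of dividing $\mathcal S$ into at most $j$ clusters. Then $A[\emptyset,0]=0$, $A[\mathcal S,0]=\infty$ for $\mathcal S\ne\emptyset$, and
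$$A[\mathcal S,j]=\min_{\mathcal C\subseteq\mathcal S}\Big\{D\big(\textstyle\bigcup\mathcal C\big)+A[\mathcal S\setminus\mathcal C,j-1]\Big\}.$$
This takes $3^{K^2/\epsilon^2}n^{O(1)}=n^{O_\epsilon(1)}$ time.

We combine the parts one at a time, storing the least cost for each number of clusters and each number of covered points. Let $n_d$ be the number of dense points. We take the cheapest bundle solution that has at most $(1+\epsilon)k$ clusters and covers at least $N-n_d-8\epsilon n$ points. We add the clusters of dense points and output the $k$ largest clusters.

**Analysis.** We turn an optimal $(k,N)$-clustering into a bundle solution in five steps. The first four do not increase its cost.

1. Cut every cluster into as few pieces of size at most $b$ as possible. There are now at most $k+n/b\le(1+\epsilon)k$ clusters.
2. Drop the clusters with fewer than $\epsilon s$ points. This loses at most $2\epsilon n$ points.
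3. From each cluster $C$, simultaneously drop all $v$ with $d(v,C)>|C|T/2$. Each such point has $d(v,C)>4\tau s/\epsilon$, while these quantities sum to at most $2X<4\tau sn$. So at most $\epsilon n$ points are lost. By the triangle inequality, every cluster now has diameter at most $T$.
4. Drop the dense points, the points that are not regular, and the points discarded by Lemma 13. This loses at most $n_d+3\epsilon n$ points. Every cluster now lies in one part.
5. If a cluster has $x$ points in a cell, replace them by $\lfloor x/g\rfloor$ bundles of that cell. There are enough bundles to do this disjointly. Each cluster loses at most $K(g-1)<\epsilon s$ points, which is at most $2\epsilon n$ in total.

In the last step, the new points of a cluster can be matched to distinct old points of that cluster in the same cells. So the distance of each pair grows by at most $8\rho$. By (2), the cost grows by at most $8\rho\cdot sn/(2\epsilon)\le4\epsilon X$.

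The dynamic program therefore finds a solution of cost at most $(1+4\epsilon)X$. With the dense points, we have at most $(1+3\epsilon)k$ clusters that cover at least $N-8\epsilon n$ points and cost at most $(1+6\epsilon)X$. Keeping the $k$ largest loses at most $3\epsilon n$ more points. ◀

### 3.2 Combining the Two Algorithms

**Proof of Theorem 1.** Let $\mathcal N=\{\lfloor j\epsilon n\rfloor:0\le j\le1/\epsilon\}$. Call $k$ *exceptional* if $k<\Lambda$, or if there are $M\in\mathcal N$ and a wild scale $\tau$ such that $k$ is steep for $M$ and $\psi_M(k)\in[\tau n^2,2\tau n^2]$. By Lemma 9, each pair $(M,\tau)$ accounts for $O_\epsilon(1)$ ranges. Lemma 12 then gives the stated bound on the number of ranges.

Let $k$ be a value that is not exceptional. Given $N$, let $M$ be the largest element of $\mathcal N$ with $M\le N$. Then $M\ge N-2\epsilon n$ and $OPT(k,M)\le OPT(k,N)$. If $M\le k$, we output $M$ singletons.

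Otherwise $\psi_M(k)>0$, so $\psi_M(k)\in[\tau n^2,2\tau n^2)$ for some scale $\tau$. Either $\tau$ is tame or $k$ is steady for $M$. Run the algorithms of Lemmas 10 and 14, and keep the cheapest output that covers at least $M-11\epsilon n$ points. Its cost is at most $\alpha(1+6\epsilon)OPT(k,N)$.

Finally, the numbers $d(v,C)$, over all clusters $C$ and points $v\in C$, sum to twice the cost. Dropping the point with the largest one multiplies the cost by at most $1-2/n$. Doing this $\lceil3\epsilon n\rceil$ times multiplies it by at most $e^{-6\epsilon}$. The result costs at most $\alpha\cdot OPT(k,N)$ and covers at least $N-17\epsilon n$ points. ◀

**Proof of Theorem 3.** Theorems 1 and 2 are setting (a) of the arguments above. Settings (b) and (c) give the two claims. ◀

## 4 Exceptional Ranges and Outliers Are Necessary

For some constant $0<\delta_0<1$, it is NP-hard to distinguish the following two kinds of $m$-vertex graphs $H$, where $3$ divides $m$.

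- **Yes:** the vertices of $H$ can be partitioned into triangles.
- **No:** any vertex-disjoint triangles cover at most $(1-\delta_0)m$ vertices.

This follows from Petrank's theorem [19] that, in bounded-occurrence 3-dimensional matching, it is NP-hard to distinguish instances with a perfect matching from those in which every matching misses a constant fraction of the elements. Apply the reduction to triangle partition in [13]. It uses nine private vertices per triple. When all nine are covered, the gadget covers either all three elements of its triple or none. So a triangle packing that misses $u$ vertices yields a matching that misses at most $4u$ elements.

Let $\epsilon_0=\delta_0/100$. For a graph $G$, let $d_G$ be the metric with distance 1 between adjacent vertices and 2 between other distinct vertices.

▶ **Lemma 15.** *Let $G$ be a disjoint union of copies of $H$, with $M$ vertices in total. In the Yes case, $d_G$ has a partition into $M/3$ clusters of cost $M$. In the No case, any $M/3$ or fewer disjoint clusters that miss $u$ vertices cost at least $(1+12\epsilon_0)M-3u$.*

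**Proof.** In the Yes case, use the triangles. For the No case, every cluster $C$ of size $j$ satisfies
$$D(C)\ge\frac{5j-9}2+\frac j8\cdot\mathbf 1[C\text{ is not a triangle}].$$
This is immediate for $j\le3$. For $j\ge4$ it follows from $\binom j2-\frac{5j-9}2=\frac{(j-3)^2}2\ge\frac j8$. Summing over the clusters, the cost is at least
$$\tfrac52(M-u)-\tfrac32M+\tfrac18(\delta_0M-u)\ge(1+12\epsilon_0)M-3u.\qquad◀$$

**Proof of Theorem 4.** *Part 1.* Fix $\delta>0$. Let $h=\lceil m^\delta\rceil$, $V=V(H)^h$ and $n=m^h$. If $x$ and $y$ first differ in coordinate $i$, set
$$d(x,y)=\sigma_i\,d_H(x_i,y_i),\qquad\text{where }\sigma_i=n^{3(h-i)}.$$
This is a metric.

Fix $i\le h$, and let $M=m^i$ and $k_i=M/3$. Group the points by their first $i$ coordinates into $M$ *atoms* of $w=n/M$ points each. The atoms are the vertices of a disjoint union $G$ of copies of $H$. Adjacent atoms are at distance $\sigma_i$, and other pairs of atoms are at distance at least $2\sigma_i$. All distances inside atoms sum to at most $\sigma_i/n$. In the Yes case, therefore, $OPT(k_i,n)\le(1+\epsilon_0)\sigma_iw^2M$ for large $m$.

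In the No case, take any $(k_i,(1-\epsilon_0)n)$-clustering, of cost $X$. Pick a uniform point from each atom independently. Put the atom in that point's cluster, or leave it out if the point is an outlier. The resulting clustering of $G$ has expected cost at most $X/(\sigma_iw^2)$, and it misses at most $\epsilon_0M$ vertices in expectation. Lemma 15 gives $X\ge(1+9\epsilon_0)\sigma_iw^2M$.

So we can run the algorithm on $k_1,\dots,k_h$, and accept if some output is a valid clustering of cost at most $(1+\epsilon_0)^2\sigma_iw^2M$. We never accept in the No case. The values $k_i$ lie in $h$ distinct ranges, and $h=\Omega(\delta\log n/\log\log n)$. For large $m$, one of them is not exceptional, so we accept in the Yes case with high probability.

If the algorithm takes time $2^{(\log n)^a}$, this test takes time $2^{m^{O(a\delta)}}$. As $\delta$ is arbitrary, the claim follows.

*Part 2.* Let $h=\lceil\log m\rceil$. For $1\le i\le h$, let block $G_i$ consist of $4^i$ disjoint copies of $H$, with $M_i=4^im$ vertices. Then $n=\sum_iM_i=m^{O(1)}$. Give block $i$ the metric $\sigma_id_{G_i}$, where $\sigma_i=n^{3(h-i)}$, and put different blocks at distance $n^{3h}$. Let
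$$k_i=\sum_{j<i}M_j+M_i/3+(h-i).$$
We have $k_i<M_i$ and $k_{i+1}>2M_i$, so these values lie in $h=\Omega(\log n)$ distinct ranges.

In the Yes case, use singletons on the earlier blocks, triangles on block $i$, and one cluster for each later block. This costs at most $(1+\epsilon_0)\sigma_iM_i$.

Conversely, in a partition into $k_i$ clusters of cost at most $2\sigma_iM_i$, no cluster meets two blocks and the earlier blocks are split into singletons. So block $i$ gets at most $M_i/3$ clusters. In the No case, Lemma 15 shows that the cost is at least $(1+12\epsilon_0)\sigma_iM_i$. Running the algorithm on every $k_i$ distinguishes the two cases in quasi-polynomial time. ◀

## 5 k-Median and k-Means

Here a cluster $C$ costs $\min_f\sum_{v\in C}d(v,f)^r$, where $r\in\{1,2\}$ and $f$ ranges over the candidate centers. For Euclidean $k$-means, take as candidates the centroids of all multisets of $1/\epsilon$ input points. For every cluster, one of these is within a factor $1+\epsilon$ of the best center [15].

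**Proof of Theorem 5.** Redefine $\psi_N(k)=OPT(k,N)$. This is nonincreasing in $k$, so (1) and Lemma 9 hold. The case $OPT(k,N)=0$ is trivial.

For steady $k$, use one sketch per candidate $f$, with $Z=[0,1]^V$ and $U(z)=\sum_vz_vd(v,f)^r$. Since the cost is now linear, the procedure of Lemma 7 has expected cost at most $OPT(k',N)$, with the same coverage bounds. Lemma 10 follows.

Next let $X=OPT(k,N)$, and suppose that the scale $\tau$ with $\tau^rn\le X<(2\tau)^rn$ is tame. Apply Lemma 13 to all regular points. In each cell $Q$, form $\lfloor|Q|/g\rfloor$ bundles of size $g=\lceil\epsilon|Q|\rceil$. Each part has at most $K/\epsilon$ bundles, so the dynamic program of Section 3.1 takes polynomial time.

From an optimal solution, drop the points farther than $T/2$ from their centers, of which there are at most $\epsilon n$. Also drop the at most $3\epsilon n$ points outside the parts. Every cluster now lies in one part.

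If $x$ points of a cell $Q$ are still served, take the one closest to its own center, and serve $\lfloor x/g\rfloor$ bundles of $Q$ from that center instead. This loses at most $\epsilon|Q|$ points. Each new distance exceeds each of the $x$ old ones by at most $4\rho$. By Minkowski's inequality, the $r$-th root of the cost grows by at most $4\rho n^{1/r}\le4\epsilon^2X^{1/r}$. So the dynamic program finds a $(k,N-5\epsilon n)$-clustering of cost at most $(1+\epsilon)X$.

Now argue as in Section 3.2, with the intervals $[\tau^rn,(2\tau)^rn]$. Dropping the $O(\epsilon n)$ most expensive points removes the remaining factor $1+O(\epsilon)$. ◀

## References

1. S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.*, 1999.
2. B. Awerbuch. Complexity of network synchronization. *J. ACM*, 1985.
3. S. Banerjee, R. Ostrovsky, Y. Rabani. Min-sum clustering (with outliers). *APPROX*, 2021.
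4. Y. Bartal, M. Charikar, D. Raz. Approximating min-sum $k$-clustering in metric spaces. *STOC*, 2001.
5. B. Behsaz, Z. Friggstad, M. R. Salavatipour, R. Sivakumar. Approximation algorithms for min-sum $k$-clustering and balanced $k$-median. *Algorithmica*, 2019.
6. S. Chechik, E. Cohen, H. Kaplan. Average distance queries through weighted samples in graphs and metric spaces. *APPROX/RANDOM*, 2015.
7. V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, O. Svensson. A $(2+\epsilon)$-approximation algorithm for metric $k$-median. *STOC*, 2025.
8. V. Cohen-Addad, Karthik C. S., E. Lee. On approximability of clustering problems without candidate centers. *SODA*, 2021.
9. A. Dallal, R. Krauthgamer. Dimension reduction and coresets for min-sum $k$-clustering. arXiv:2610.38920, 2026.
10. J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 2004.
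11. U. Feige, M. Seltser. On the densest $k$-subgraph problem. Technical report, Weizmann Institute, 1997.
12. W. Fernandez de la Vega, M. Karpinski, C. Kenyon, Y. Rabani. Approximation schemes for clustering problems. *STOC*, 2003.
13. M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
14. N. Guttmann-Beck, R. Hassin. Approximation algorithms for min-sum $p$-clustering. *Discrete Appl. Math.*, 1998.
15. M. Inaba, N. Katoh, H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *SoCG*, 1994.
16. Karthik C. S., E. Lee, Y. Rabani, C. Schwiegelshohn, S. Zhou. A fixed parameter sublinear time approximation scheme for metric min-sum clustering. arXiv:2610.15148, 2026.
17. J.-H. Lin, J. S. Vitter. $\epsilon$-approximations with minimum packing constraint violation. *STOC*, 1992.
18. I. Naderi, M. Rezapour, M. R. Salavatipour. Approximation schemes for min-sum $k$-clustering. *ESA*, 2023.
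19. E. Petrank. The hardness of approximation: gap location. *Computational Complexity*, 1994.
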